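# Regret of Thompson Sampling in Partially Observed Linear Contextual Bandits via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observed contextual bandit, the learner sees only a noisy linear image of the context that determines the rewards. Park and Faradonbeh (2023) state poly-logarithmic regret bounds for Thompson sampling in this model, for both shared and arm-specific parameters. We give a short proof. The marginal likelihood of the rewards, multiplied by an exponential of the regret, is a supermartingale, and Ville's inequality finishes the argument. No eigenvalue growth, arm counts or estimation rates are needed, and the power of the logarithm improves. The arm-specific bound requires a model-dependent constant and a condition on either the arms or the sampling variance. We show by examples that neither can be omitted.

## 1. Introduction

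Contextual bandits model repeated choices among finitely many arms whose rewards depend on side information. Thompson sampling (Thompson, 1933) makes these choices by acting greedily on a draw from a posterior distribution. For linear rewards and an inflated posterior variance, it has square-root regret (Agrawal & Goyal, 2013). For random contexts that satisfy a margin condition, logarithmic regret becomes possible (Goldenshluger & Zeevi, 2013).

Contexts are often measured through a noisy linear sensor. Park & Faradonbeh (2021) studied Thompson sampling in this situation when all arms share one parameter. Park & Faradonbeh (2023), cited below as PF, also allow each arm its own parameter. Their main result (PF, Theorem 4.9) states that, with probability at least $1-\delta$,

$$\mathrm{Regret}(T)=\mathcal O\Big(p_{\min}^{-1/2}N\big(d_\mu+\sqrt{d_yd_\mu}\big)\,\mathrm{polylog}(TNd_y/\delta)\Big).\tag{1}$$

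Here $N$ is the number of arms, $d_\mu$ and $d_y$ are the parameter and observation dimensions, and $p_{\min}$ is the smallest probability that an arm is optimal. For a shared parameter, the factor $p_{\min}^{-1/2}$ is absent (PF, Theorem 4.7).

Their argument passes through confidence ellipsoids, eigenvalue growth, selection probabilities, arm counts and estimation rates, and ends with a further concentration step. The longer version (Park & Faradonbeh, 2024) follows the same route. Logarithmic bounds for greedy policies also rest on eigenvalue growth (Bastani et al., 2021; Kim & Oh, 2024).

We replace this chain by a comparison within one round. The expected regret of a round is at most a multiple of the posterior mean squared error, capped at one. The expected relative decrease of the marginal likelihood is at least a multiple of the same quantity. The marginal likelihood decreases only polynomially in $T$, so the regret is logarithmic.

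The closest method is that of Zhang (2021). Following Foster & Rakhlin (2020), he charges regret to squared prediction error, and he controls that error by a partition function as in Vovk (2001). This gives square-root regret for a modified sampler. The same Gaussian integral underlies the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The margin calculation is standard and appears in PF. The idea that random contexts supply exploration is due to Kannan et al. (2018) and Bastani et al. (2021), and our treatment of inflated variance uses the optimism argument of Agrawal & Goyal (2013). Our contribution is to combine these ideas into one supermartingale for the unmodified algorithm.

Statement (1) needs two clarifications.

* PF derive (1) from estimates valid after a model-dependent time, and do not count the earlier rounds. We count all rounds and obtain (1) with an additive constant that is independent of $T$ and $\delta$.
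* PF specify neither the sampling variance nor the joint law of the arms. Their 2024 version assumes independent arms. We cover independent arms with any variance, and arbitrarily dependent arms with inflated variance. A shared parameter needs neither condition.

Proposition 4.8 shows that (1) can fail for dependent arms with a fixed variance. It also shows that the model-dependent constant cannot be made polynomial in $N$.

Section 2 gives the model and Section 3 the policy. Section 4 states the results, which are proved in the Appendix. The main proof is Sections A.1–A.4.

We write $C(M)$ for the column space of $M$, $\|u\|_M^2=u^\top Mu$, $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. Beyond elementary probability we use only Ville's inequality (Ville, 1939): a nonnegative supermartingale with $W_1=1$ satisfies $\mathbb P(\sup_tW_t\ge b)\le1/b$ for every $b>0$.

## 2. Problem Formulation

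At time $t$, a centered hidden context $x(t)$ generates the observation and the rewards

$$y(t)=Ax(t)+\xi(t),\qquad r_i(t)=x(t)^\top J_i\mu_*+\varepsilon_i(t),\qquad i=1,\dots,N.$$

The matrices are known, and $\mu_*\in\mathbb R^{d_\mu}$ is unknown, with $\|\mu_*\|\le h$. Let $\Sigma_X$ and $\Sigma_Y$ be the covariances of $x(t)$ and $\xi(t)$. The best linear predictor of $x(t)$ is $Dy(t)$, where $D=(A^\top\Sigma_Y^{-1}A+\Sigma_X^{-1})^{-1}A^\top\Sigma_Y^{-1}$. Put

$$H_i=D^\top J_i,\qquad \eta_i=H_i\mu_*,\qquad z_i(t)=H_i^\top y(t),\qquad \nu=\max_i\|H_i\|^2,$$

and define $\zeta_i(t)$ by $r_i(t)=z_i(t)^\top\mu_*+\zeta_i(t)$. We take $N\ge2$, the $H_i$ nonzero and the $\eta_i$ distinct.

The optimal arm is $a^*(t)=\arg\max_iy(t)^\top\eta_i$, and $p_i=\mathbb P(a^*(t)=i)$. A policy that plays $a(t)$ has

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t,\qquad\Delta_t=y(t)^\top(\eta_{a^*(t)}-\eta_{a(t)}).$$

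**Assumption 2.1.** The triples $(x(t),\xi(t),\varepsilon(t))$ are i.i.d. over time and independent of the policy's randomization. For all vectors $u$, reals $b$ and arms $i$,

$$\mathbb E\,e^{u^\top y(t)}\le e^{\sigma^2\|u\|^2/2},\qquad\mathbb E\big[e^{b\zeta_i(t)}\mid y(t)\big]\le e^{b^2R^2/2}.$$

In their equation (8), PF take the sub-Gaussian residual $\zeta_i(t)$ to be independent noise. We need only the weaker conditional bound, which also holds under the assumptions of their 2024 version.

**Assumption 2.2.** We have $\mathbb P(u^\top y(t)=0)=0$ for every $u\ne0$. For some $c>0$, all $i\neq j$ and all $\epsilon>0$,

$$\mathbb P\big(a^*(t)=i,\ y(t)^\top(\eta_i-\eta_j)\le\epsilon\|y(t)\|\big)\le c\,p_i\,\epsilon.$$

This follows from Assumption A.7 of PF, with $c$ the largest of their constants $c_{ij}$.

Two structures are of particular interest. In both, $y(t)$ has one block for each arm, and $z_i(t)$ depends on the $i$th block.

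1. *Single parameter, multiple contexts (SPMC).* All arms use the same parameter, so the $H_i$ have the same kernel.
2. *Multiple parameters, multiple contexts (the general case).* Arm $i$ uses the $i$th block of $\mu_*$.

We may assume that $\bigcap_i\ker H_i=\{0\}$. Indeed, all features $z_i(t)$ lie in the orthogonal complement of this intersection. Restricting to that complement changes neither the rewards nor the policy below, and can only reduce $d_\mu$. Under SPMC, every $H_i$ is then injective.

## 3. Reinforcement Learning Policy

Let $z(t)$, $r(t)$ and $\zeta(t)$ be the feature, reward and residual of the played arm. For $\lambda>0$, set

$$B(t)=\lambda I+\sum_{s<t}z(s)z(s)^\top,\qquad\widehat\mu(t)=B(t)^{-1}\sum_{s<t}r(s)z(s).$$

**Algorithm 1** (Thompson sampling with parameter $v>0$). At each time $t$:

1. Draw $\widetilde\eta_i(t)\sim\mathcal N\big(H_i\widehat\mu(t),\,v^2H_iB(t)^{-1}H_i^\top\big)$ independently for $i=1,\dots,N$.
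2. Play $a(t)=\arg\max_iy(t)^\top\widetilde\eta_i(t)$.
3. Observe $r(t)$ and update $B$ and $\widehat\mu$.

Step 1 samples the Gaussian posterior of $\eta_i$, as PF describe. Their displayed formula has the covariance $v^2(H_iB(t)H_i^\top)^{-1}$ instead. Remark A.1 treats that version.

We write $\mathbb E_t$ for expectation given the first $t-1$ rounds. Under $\mathbb E_t$, the samples of round $t$ are independent of $y(t)$.

## 4. Results

Assumptions 2.1 and 2.2 hold throughout. Fix $T\ge1$ and $\delta\in(0,1)$, and put

$$\tau^2=\max(1,2R^2,v^2),\qquad \ell=\sigma\sqrt{2\log\frac{6T(2N+d_y)}{\delta}},$$

$$K=4c\nu N+2\sqrt\nu\,h,\qquad\Lambda=d_\mu\log\Big(1+\frac{\nu d_y\ell^2T}{\lambda}\Big)+\lambda h^2+2\log\frac3\delta.$$

### 4.1. Results for the general setting

The uncertainty at time $t$ is measured by

$$Q_t=(\widehat\mu(t)-\mu_*)(\widehat\mu(t)-\mu_*)^\top+\tau^2B(t)^{-1},\qquad S_t=\operatorname{tr}Q_t,\qquad V_t=\|\widehat\mu(t)-\mu_*\|_{B(t)}^2.$$

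With the prior $\pi=\mathcal N(0,\tau^2\lambda^{-1}I)$, define the likelihood ratio and its marginal by

$$\mathcal L_t(\mu)=\prod_{s<t}\exp\frac{\zeta(s)^2-(r(s)-z(s)^\top\mu)^2}{2\tau^2},\qquad Z_t=\int\mathcal L_t\,d\pi.$$

The first lemma computes $Z_t$ and shows that it tends to fall when an uncertain direction is played.

**Lemma 4.1.** *We have*

$$2\log Z_t=\frac{V_t-\lambda\|\mu_*\|^2}{\tau^2}-\log\det\frac{B(t)}{\lambda}.\tag{2}$$

*Moreover, with $I_t=\big(1\wedge z(t)^\top Q_tz(t)\big)/(8\tau^2)$,*

$$\mathbb E_t\big[Z_{t+1}/Z_t\mid y(t),\widetilde\eta(t)\big]\le1-I_t.\tag{3}$$

*Both statements remain true if $\tau^2$ is replaced throughout by any number at least $\max(1,2R^2)$.*

The second lemma bounds the regret of one round. Let $G_t$ be the event that $|u^\top y(t)|\le\ell\|u\|$ whenever $u$ is a coordinate vector, one of the $\eta_i$, or one of the errors $e_i=\widetilde\eta_i(t)-\eta_i$.

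**Lemma 4.2.** *We have $\mathbb P(G_t^c)\le\delta/(3T)$, $\ \Delta_t\mathbf 1_{G_t}\le K\ell$, and*

$$\mathbb E_t[\Delta_t\mathbf 1_{G_t}]\le K\ell\,(1\wedge S_t).$$

The third lemma bounds exploration from below. It holds under any one of the following conditions.

**(a)** The structure is SPMC.

**(b)** For every $i$ and all nonzero $\theta_j\in C(H_j)$, $j=1,\dots,N$, the following event has positive probability:
$$E_i(\theta)=\{y(t)^\top\theta_i>0>y(t)^\top\theta_j\ \text{ for all }j\ne i\}.$$

**(c)** $p_{\min}>0$ and $v^2\ge\max(1,2R^2)\Lambda$.

We call the arms *independent* if $z_1(t),\dots,z_N(t)$ are independent. In that case (b) holds, because the variables $y(t)^\top\theta_j$ are independent, centered and almost surely nonzero. In both structures of Section 2, (b) also holds whenever $y(t)$ has full support, as it does under Gaussian sensing noise.

**Lemma 4.3.** *Under (a) or (b), there is $\gamma\in(0,1]$ such that*

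$$\mathbb E_t\big[1\wedge z(t)^\top Qz(t)\big]\ge\gamma\,(1\wedge\operatorname{tr}Q)\tag{4}$$

*for every $t$ and every positive semidefinite $Q$ determined by the past. Under (c), the same holds for $Q=Q_t$ whenever $V_t\le v^2$. The constant $\gamma$ depends only on the law of $y(t)$, the $H_i$ and $\mu_*$.*

The three lemmas combine into the main theorem.

**Theorem 4.4.** *Under (a), (b) or (c), with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le 8\tau^2K\ell\Lambda/\gamma.$$

This is all that is needed for the bounds of PF below. However, $\gamma$ may be very small when $N$ is large. For independent arms with bounded densities, the same supermartingale removes $\gamma$ from the leading term.

To state this, put $f_k=y(t)^\top\eta_k$. Choose $\rho>0$ such that, for every $k$ and every $u\in C(H_k)$,

$$\mathbb P(f_k\le0)\ge\rho,\qquad\mathbb E\big[(u^\top y(t))^2\mathbf 1\{f_k>0\}\big]\ge\rho\,\mathbb E(u^\top y(t))^2.\tag{5}$$

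These conditions concern one arm at a time. If all $\eta_k\ne0$, such a $\rho$ exists by compactness, and $\rho=1/2$ works for symmetric laws.

**Theorem 4.5.** *Suppose that the arms are independent and each $f_k$ has a density bounded by $\kappa$. For every $v>0$ there is $K_1$, independent of $T$ and $\delta$, such that with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le64\,\tau^2\kappa\rho^{-2}N\Lambda+K_1\log(2/\delta).$$

The leading term has order $Nd_\mu\log(TNd_y/\delta)$. Compared with (1), it has a single logarithm and contains neither $p_{\min}$ nor $\sqrt{d_yd_\mu}$.

### 4.2. Regret upper bound under the SPMC assumption

Let $L=\log(TNd_y/\delta)$. Below, $K_0$ denotes a constant independent of $T$ and $\delta$. Since $\ell=\mathcal O(L^{1/2})$ and $\Lambda=\mathcal O(L)$, Theorem 4.4 gives the bound $K_0L^{3/2}$ for fixed $v$. Considering $L\ge K_0^2$ and $L<K_0^2$ separately shows that $K_0L^{3/2}\le L^2+K_0^4$. This yields Theorem 4.7 of PF.

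**Corollary 4.6.** *Under SPMC, for every $v>0$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le K_0L^{3/2}\le N\big(d_\mu+\sqrt{d_yd_\mu}\big)L^2+K_0^4.$$

The last inequality uses only that the prefactor is at least one. There is room for it because the explicit bounds in PF grow at least as fast as $\log^2T$.

### 4.3. Regret upper bound under the general assumption

The same calculation yields (1). For inflated variance, $\tau^2$ contributes one more factor of $L$.

**Corollary 4.7.** *Let $p_{\min}>0$. If the arms are independent, or more generally if (b) holds, then for every $v>0$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le K_0L^{3/2}\le p_{\min}^{-1/2}N\big(d_\mu+\sqrt{d_yd_\mu}\big)L^2+K_0^4.$$

*For arbitrarily dependent arms and $v^2=\max(1,2R^2)\Lambda$, the same holds with $L^{5/2},L^3,K_0^6$ in place of $L^{3/2},L^2,K_0^4$.*

The next result shows that the qualifications cannot be dropped. Its mechanism, an arm abandoned after unlucky early rewards, is familiar from Fan & Glynn (2021). Hamidi & Bayati (2020) give other failures of uninflated Thompson sampling.

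**Proposition 4.8.** *Fix $v,\lambda>0$. There are constants $c_1,C_1>0$ and models with the general structure, satisfying Assumptions 2.1 and 2.2 and $p_{\min}>0$, with the following properties.*

*(i) In one model with four dependent arms, for all large $T$,*
$$\mathbb P\big(\mathrm{Regret}(T)\ge c_1T\big)\ge e^{-C_1\log^2T}.$$

*(ii) For every large $N$, there is a model with independent arms, $d_y=d_\mu=N$, $p_i=1/N$, $c\le2N^{3/2}$, and $\sigma,R,\nu$ independent of $N$, in which $T=\lfloor e^{c_1N}\rfloor$ gives*
$$\mathbb P\big(\mathrm{Regret}(T)\ge T/(8N^2)\big)\ge e^{-C_1N^3}.$$

Take $\delta$ to be half the displayed lower bound. Then (i) rules out any poly-logarithmic bound for arbitrary dependence and fixed $v$. Part (ii) rules out any bound polynomial in $N,d_y,d_\mu,c,1/p_{\min}$ and $L$ for fixed $v$, even with independent arms.

## 5. Conclusion

Poly-logarithmic regret under partial observations follows from one supermartingale, in which the decrease of the marginal likelihood pays for the regret. The same argument covers shared and arm-specific parameters, and the structure of the problem enters only through inequality (4).

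Two questions remain for future work. One is the best dependence on $N$ under inflated variance. The other is whether the comparison extends to nonlinear sensing, where $Z_t$ has no closed form.

## A. Appendix

Within a single round we omit the argument $t$.

### A.1. Proof of Lemma 4.1

As a function of $\mu$, the ridge objective $\lambda\|\mu\|^2+\sum_{s<t}(r(s)-z(s)^\top\mu)^2$ equals a constant plus $\|\mu-\widehat\mu\|_B^2$. Comparing its values at $\mu$ and $\mu_*$ gives

$$\mathcal L_t(\mu)\,e^{-\lambda\|\mu\|^2/(2\tau^2)}=\exp\frac{V_t-\lambda\|\mu_*\|^2-\|\mu-\widehat\mu\|_B^2}{2\tau^2}.$$

Integration proves (2) and shows that $\pi_t=\mathcal L_t\pi/Z_t$ is the law $\mathcal N(\widehat\mu,\tau^2B^{-1})$.

Put $w=z^\top(\mu-\mu_*)$. Then $\mathcal L_{t+1}/\mathcal L_t=\exp\big((2\zeta w-w^2)/(2\tau^2)\big)$. Since $\tau^2\ge2R^2$, Assumption 2.1 gives

$$\mathbb E_t\big[\mathcal L_{t+1}(\mu)/\mathcal L_t(\mu)\mid y,\widetilde\eta\big]\le e^{-w^2/(4\tau^2)}.\tag{6}$$

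Under $\pi_t$, the variable $w/(\sqrt2\tau)$ is Gaussian, and its mean $m$ and variance $q$ satisfy $m^2+q=z^\top Q_tz/(2\tau^2)$. Hence the left side of (3) is at most

$$\int e^{-w^2/(4\tau^2)}d\pi_t=\Big[(1+q)\,e^{m^2/(1+q)}\Big]^{-1/2}\le(1+q+m^2)^{-1/2}\le1-I_t.$$

The last step uses $(1+b)^{-1/2}\le1-(1\wedge b)/4$ for $b\ge0$, and $\tau\ge1$. ∎

### A.2. Proof of Lemma 4.2

Given the past and the samples, each of the $2N+d_y$ inequalities defining $G_t$ fails with probability at most $2e^{-\ell^2/(2\sigma^2)}$. This proves the first claim. On $G_t$ we have $\Delta_t\le2\sqrt\nu h\ell\le K\ell$, which is the second.

Put $\epsilon_{ij}=\|e_i\|+\|e_j\|$. If $a^*=i$ and $a=j\ne i$, then $y^\top\widetilde\eta_j\ge y^\top\widetilde\eta_i$, so

$$\Delta_t=y^\top(\eta_i-\eta_j)\le|y^\top e_i|+|y^\top e_j|\le\epsilon_{ij}\|y\|.\tag{7}$$

Given the samples, this mistake has probability at most $cp_i\epsilon_{ij}$ by Assumption 2.2. On $G_t$ it costs at most $\ell\epsilon_{ij}$. Also,

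$$\mathbb E_t\|e_i\|^2=\|H_i(\widehat\mu-\mu_*)\|^2+v^2\operatorname{tr}(H_iB^{-1}H_i^\top)\le\nu S_t.\tag{8}$$

Therefore

$$\mathbb E_t[\Delta_t\mathbf 1_{G_t}]\le c\ell\sum_{i\ne j}p_i\,\mathbb E_t\epsilon_{ij}^2\le4c\nu N\ell S_t.$$

Together with the second claim, this proves the third. ∎

### A.3. Proof of Lemma 4.3

Write $Q=(\operatorname{tr}Q)\sum_k\omega_ku_ku_k^\top$ with unit vectors $u_k$ and probability weights $\omega_k$. By concavity, for every vector $z$,

$$1\wedge z^\top Qz\ge(1\wedge\operatorname{tr}Q)\sum_k\omega_k\big(1\wedge(u_k^\top z)^2\big).\tag{9}$$

Under (a) or (b), it thus suffices to bound $\mathbb E_t[1\wedge(u^\top z_a)^2\mid\widetilde\eta]$ from below for unit vectors $u$.

*Case (a).* A lower bound is $\phi(u)=\mathbb E\min_i\big(1\wedge(u^\top z_i)^2\big)$.

*Case (b).* The samples are almost surely nonzero, so put $\theta_j=\widetilde\eta_j/\|\widetilde\eta_j\|\in C(H_j)$. On $E_i(\theta)$ the algorithm plays arm $i$. A lower bound is therefore

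$$\phi(u,\theta)=\sum_i\mathbb E\big[\big(1\wedge(u^\top z_i)^2\big)\mathbf 1_{E_i(\theta)}\big].$$

*Case (c).* Fix $y$ and put $\beta_j=v\|z_j\|_{B^{-1}}$. Then $y^\top\widetilde\eta_j=z_j^\top\widehat\mu+\beta_jg_j$ with independent standard Gaussians $g_j$. The condition $V_t\le v^2$ gives $|z_j^\top\widehat\mu-y^\top\eta_j|\le\beta_j$. Let

$$b=\sqrt{2\log N},\qquad \Gamma=\min_{j\neq a^*}\frac{y^\top(\eta_{a^*}-\eta_j)}{1+b}.$$

Since $\mathbb P(g_j>b)\le1/(2N)$, with probability at least $1/13$ we have $g_{a^*}\ge1$ and $g_j\le b$ for all $j\ne a^*$. On this event, either $a=a^*$ or

$$y^\top\eta_{a^*}\le y^\top\widetilde\eta_{a^*}\le y^\top\widetilde\eta_a\le y^\top\eta_a+(1+b)\beta_a.$$

In the latter case $z_a^\top Q_tz_a\ge\beta_a^2\ge\Gamma^2$. So in both cases

$$1\wedge z_a^\top Q_tz_a\ge(1\wedge\Gamma^2)(1\wedge z_{a^*}^\top Q_tz_{a^*}).$$

By (9), inequality (4) holds with the infimum of $\phi(u)=\frac1{13}\mathbb E\big[(1\wedge\Gamma^2)(1\wedge(u^\top z_{a^*})^2)\big]$.

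In each case $\phi$ is positive. Indeed, $u^\top z_i=y^\top H_iu$ is almost surely nonzero when $H_iu\ne0$, and this holds for some $i$ in general and for all $i$ under (a). Hyperplanes have probability zero, so $\phi$ is continuous by dominated convergence. Its arguments range over unit spheres, so $\gamma=\min\phi>0$. ∎

### A.4. Proof of Theorem 4.4

Let $\bar\Delta_t=\Delta_t\mathbf 1_{G_t}$. Under (c), multiply this also by $\mathbf 1\{V_t\le v^2\}$. Define

$$\alpha=\frac{\gamma}{16\tau^2K\ell},\qquad W_t=Z_t\exp\Big(\alpha\sum_{s<t}\bar\Delta_s\Big).$$

Since $0\le\alpha\bar\Delta_t\le1$, Lemma 4.1 gives

$$\mathbb E_t\frac{W_{t+1}}{W_t}\le\mathbb E_t\big[e^{\alpha\bar\Delta_t}-I_t\big]\le1+2\alpha\,\mathbb E_t\bar\Delta_t-\mathbb E_tI_t.\tag{10}$$

Lemmas 4.2 and 4.3 give

$$2\alpha\,\mathbb E_t\bar\Delta_t\le\frac{\gamma(1\wedge S_t)}{8\tau^2}\le\mathbb E_tI_t.$$

The only exception is case (c) with $V_t>v^2$, and there $\bar\Delta_t=0$. Thus $W_t$ is a supermartingale with $W_1=1$.

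By Ville's inequality and Lemma 4.2, with probability at least $1-2\delta/3$ we have $\sup_tW_t\le3/\delta$ and all of $G_1,\dots,G_T$ occur. Then $\|z(s)\|^2\le\nu d_y\ell^2$ for $s\le T$, so

$$\log\det(B(t)/\lambda)\le d_\mu\log(1+\nu d_y\ell^2T/\lambda),\qquad t\le T+1.$$

Substituting (2) into $W_t\le3/\delta$ gives

$$2\alpha\sum_{s<t}\bar\Delta_s+\frac{V_t}{\tau^2}\le\Lambda,\qquad t\le T+1.\tag{11}$$

Under (a) or (b), $\bar\Delta_s=\Delta_s$ for $s\le T$ on this event. Hence $\mathrm{Regret}(T)\le\Lambda/(2\alpha)$, as claimed.

Under (c), derive (11) once more with $\alpha=0$ and with $\max(1,2R^2)$ in place of $\tau^2$. This needs only Lemma 4.1. Outside a further event of probability $\delta/3$, it gives $V_t\le\max(1,2R^2)\Lambda\le v^2$ for all $t\le T$. So again $\bar\Delta_s=\Delta_s$, and the claim follows. ∎

**Remark A.1.** Under (a) or (b), the proof uses only two facts about the samples: they are nonzero elements of $C(H_i)$, and they satisfy the bound in (8). Suppose the covariance is $v^2(H_iBH_i^\top)^\dagger$, where $\dagger$ denotes the pseudo-inverse. Take a thin singular value decomposition $H_i=U\Sigma P^\top$. Then

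$$(H_iBH_i^\top)^\dagger=U\Sigma^{-1}(P^\top BP)^{-1}\Sigma^{-1}U^\top,\qquad(P^\top BP)^{-1}\preceq P^\top B^{-1}P.$$

So the bound in (8) holds once $\nu$ is enlarged to be at least $\|H_i^\dagger\|^2$ for every $i$. Under (a) or (b), Theorem 4.4 and its corollaries therefore cover this version too.

### A.5. Proof of Theorem 4.5

We use the same $W_t$, now with

$$\alpha=\frac{\rho^2}{128\tau^2\kappa N},\qquad\bar\Delta_t=\Delta_t\mathbf 1\{S_t\le\epsilon\},$$

for a small $\epsilon\in(0,1]$. In this proof, constants in $\mathcal O(\cdot)$ may depend on the model, $v$ and $\lambda$, but not on $t$, $T$, $\delta$ or the history.

*Step 1: expected regret when $S_t\le1$.* Put $U_t=\mathbb E_t[z_{a^*}^\top Q_tz_{a^*}]$. Case (b) of Section A.3, with $\theta_j=\eta_j/\|\eta_j\|$, shows that $U_t\ge\gamma S_t$. The errors are Gaussian, so (8) gives $\mathbb E_t\|e_i\|^n=\mathcal O(S_t^{n/2})$ for $1\le n\le4$.

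Let $w_k=|y^\top e_k|$ and $M_k=\max_{j\ne k}f_j$, and let $F_k$ be the distribution function of $M_k$. When a mistake occurs, let $k\in\{a,a^*\}$ be the arm with the larger $w_k$. By (7), $|f_k-M_k|\le\Delta_t\le2w_k$. Thus

$$\Delta_t\le\sum_k2w_k\mathbf 1\{|f_k-M_k|\le2w_k\}.$$

Given the samples, $M_k$ is independent of $(f_k,w_k)$. By (5), its density at $b$ is at most

$$\kappa\sum_{j\ne k}\ \prod_{l\ne j,k}\mathbb P(f_l\le b^+)\le\frac{\kappa N}{\rho}F_k(b^+).$$

In particular, $F_k$ is Lipschitz. Integrating this density over an interval of length $4w_k$ gives

$$\mathbb E_t\Delta_t\le\frac{8\kappa N}{\rho}\sum_k\mathbb E_t[w_k^2F_k(f_k^+)]+\mathcal O(S_t^{3/2}).$$

The second part of (5) and the monotonicity of $F_k$ give

$$F_k(0)\,\mathbb E_t[w_k^2\mathbf 1\{f_k\le0\}]\le(\rho^{-1}-1)\,\mathbb E_t[w_k^2F_k(f_k)\mathbf 1\{f_k>0\}].$$

Hence $\mathbb E_t[w_k^2F_k(f_k^+)]\le\rho^{-1}\mathbb E_t[w_k^2F_k(f_k)]=\rho^{-1}\mathbb E_t[w_k^2\mathbf 1\{a^*=k\}]$. Since $\mathbb E_t[w_k^2\mid y]\le z_k^\top Q_tz_k$, we conclude that

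$$\mathbb E_t\Delta_t\le8\kappa N\rho^{-2}U_t+\mathcal O(S_t^{3/2}).\tag{12}$$

*Step 2: the supermartingale.* Still let $S_t\le1$. By Section A.2, a mistake has conditional probability $\mathcal O(S_t^{1/2})$. We also have

$$\Delta_t\le2\|y\|\max_i\|e_i\|\,\mathbf 1\{a\ne a^*\},\qquad\Delta_t\le2\sqrt\nu h\|y\|,\qquad z_i^\top Q_tz_i\le\nu S_t\|y\|^2,$$

and $\|y\|$ has all exponential moments. For $b\ge0$ we have $e^b\le1+b+b^2e^b$ and $1\wedge b\ge b-b^2$. Cauchy–Schwarz on the event $\{a\ne a^*\}$ then gives

$$\mathbb E_te^{\alpha\Delta_t}\le1+\alpha\mathbb E_t\Delta_t+\mathcal O(S_t^{5/4}),\qquad\mathbb E_tI_t\ge\frac{U_t}{8\tau^2}-\mathcal O(S_t^{5/4}).$$

By (12) and $U_t\ge\gamma S_t$,

$$\mathbb E_t[e^{\alpha\Delta_t}-I_t]\le1-\frac{\gamma S_t}{16\tau^2}+\mathcal O(S_t^{5/4}).$$

Choose $\epsilon$ so that the right side is at most $1$ whenever $S_t\le\epsilon$. The first inequality of (10) then makes $W_t$ a supermartingale. As in (11), with probability at least $1-2\delta/3$,

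$$\sum_{t\le T}\bar\Delta_t\le\Lambda/(2\alpha)=64\tau^2\kappa\rho^{-2}N\Lambda.$$

*Step 3: rounds with $S_t>\epsilon$.* We use a standard argument for posterior consistency (cf. Walker, 2004). Let

$$Y_t=\int_{\|\mu-\mu_*\|^2>\epsilon/2}\|\mu-\mu_*\|^2\mathcal L_t\,d\pi.$$

Since $S_t=\int\|\mu-\mu_*\|^2d\pi_t$, we have $S_t\le\epsilon/2+Y_t/Z_t$.

The right side of (6) is at most $1-(1\wedge w^2)/(8\tau^2)$. Applying (4) with $Q=(\mu-\mu_*)(\mu-\mu_*)^\top$ therefore gives

$$\mathbb EY_t\le Y_1\big(1-\gamma\epsilon/(16\tau^2)\big)^{t-1}.$$

By (2), $\mathbb EZ_t^{-1}\le e^{\lambda h^2/2}\,\mathbb E\det(B(t)/\lambda)^{1/2}$, which grows at most polynomially in $t$. Markov's inequality for $\sqrt{Y_t/Z_t}$ and Cauchy–Schwarz give

$$\mathbb P(S_t>\epsilon)\le\big(2\epsilon^{-1}\,\mathbb EY_t\;\mathbb EZ_t^{-1}\big)^{1/2},$$

and the right side decays exponentially in $t$.

Hence, with probability at least $1-\delta/6$, we have $S_t\le\epsilon$ for all $t>t_0$, where $t_0=\mathcal O(\log(2/\delta))$. By Markov's inequality, with probability at least $1-\delta/6$,

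$$\sum_{t\le t_0}\Delta_t\le2\sqrt\nu h\sum_{t\le t_0}\|y(t)\|\le2\sqrt\nu h\big(t_0\log\mathbb Ee^{\|y\|}+\log(6/\delta)\big).$$

Adding this to the bound of Step 2 completes the proof. ∎

### A.6. Proof of Proposition 4.8

*The models.* Let $A=I$, let $J_i$ project onto coordinate $i$, and let $\mu_*=(1,\dots,1)^\top$. The reward noises are independent $\mathcal N(0,1)$ variables. The vectors $x$ and $\xi$ are independent copies of a centered vector $X\in[-1,1]^N$, chosen as follows.

* In (i), $X_1$ is uniform on $[-1,1]$. Independently, $(X_2,X_3,X_4)$ is a uniformly random permutation of $(0.8,-0.4,-0.4)$ plus noise uniform on $[-0.1,0.1]^3$.
* In (ii), $X$ is uniform on $[-1,1]^N$.

Then $D=I/2$ and $B(t)$ is diagonal. Identify $z_i$ with the scalar $(x_i+\xi_i)/2\in[-1,1]$. The algorithm maximizes $z_i\widetilde\mu_i$, where $\widetilde\mu_i\sim\mathcal N(\widehat\mu_i,v^2/B_{ii})$.

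The residual is $\zeta_i=(x_i-\xi_i)/2+\varepsilon_i$. Given $y$, its first term is symmetric and lies in $[-1,1]$, so $R^2=2$ works. All $p_i$ are positive, and $y$ has bounded density and bounded support. Hence Assumption 2.2 holds, as does Assumption A.7 of PF. In (ii), $z_i-z_j$ has density at most $1$ and $\|y\|\le2\sqrt N$, so $c=2N^{3/2}$ works.

In both models $\mathbb P(z_i\ge0.1)\ge1/3$. The probability $q=\mathbb P(\max_{j\ge2}z_j\le0.1)$ is zero in (i) and at most $0.6^{N-1}$ in (ii). Below, $c_2,C_2,C_3>0$ depend only on $v$ and $\lambda$.

*An unlucky start.* Put $m_1=0$ and $m_j=1$ for $j\ge2$. Assign $n$ of the first $Nn$ rounds to each arm. In a round assigned to arm $i$, require

$$z_i\ge0.1,\qquad\widetilde\mu_i>20,\qquad|\widetilde\mu_j|\le2\ \ (j\ne i),\qquad|r_i-m_iz_i|\le10^{-3}.$$

These conditions force arm $i$ to be played. While they hold, all estimates stay in $[-0.01,1.01]$ and $\lambda\le B_{ii}\le\lambda+n$. Each round therefore succeeds with conditional probability at least $e^{-C_2(n+N)}$, and the whole start has probability at least $e^{-C_2Nn(n+N)}$. For large $n$, it ends with

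$$B_{ii}\ge n/100,\qquad|\widehat\mu_1|\le0.01,\qquad\widehat\mu_j\ge0.9\ \ (j\ge2).$$

*Arm 1 is abandoned.* Condition on this start. For $j\ge2$, apply Ville's inequality to $\exp(-\frac14\sum z_j\zeta_j-\frac1{16}\sum z_j^2)$, where the sums run over later plays of arm $j$. With probability at least $1-e^{-n/1600}$, we have $\sum z_j\zeta_j\ge-B_{jj}(t)/4$ at all later times. Then $\widehat\mu_j(t)\ge0.65$ at all such times.

Each later sample is within $0.01$ of its mean, except with probability $2e^{-c_2n}$. Take $c_2\le1/1600$. Outside an event of probability $3NTe^{-c_2n}+Tq$, in every round $Nn<t\le T$ some arm $j\ge2$ has sampled score above $0.05$, while arm 1 has sampled score at most $0.02$ as long as it has not been updated. By induction, arm 1 is never played in these rounds. Consequently,

$$\mathrm{Regret}(T)\ge\sum_{Nn<t\le T}\Big(z_1(t)-\max_{j\ge2}z_j(t)\Big)^+.$$

The summands are i.i.d. in $[0,2]$, with some mean $m>0$. In (ii), $\mathbb P(z_1-\max_{j\ge2}z_j>b)\ge1/N-b$ for $b\ge0$, so $m\ge1/(2N^2)$.

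In (i), take $n=\lceil C_3\log T\rceil$ with $C_3$ large. In (ii), take $n=N$ and $T=\lfloor e^{c_1N}\rfloor$ with $c_1$ small. For large $T$, respectively large $N$, the exceptional probability is at most $1/4$ and $Nn\le T/2$. Since $mT\to\infty$, Chebyshev's inequality shows that the sum is at least $mT/4$ with probability at least $3/4$. Hence

$$\mathbb P\big(\mathrm{Regret}(T)\ge mT/4\big)\ge\tfrac12e^{-C_2Nn(n+N)},$$

which proves both claims. ∎
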